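\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{Monte Carlo maximization for restless bandits with average reward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Q-learning for a restless bandit as a whole requires a maximum over all activation sets. We determine the best average reward that can be earned when only $K$ randomly sampled sets are compared at each step. For $N$ identical, communicating and aperiodic arms, it is $Nv(\gamma_K^2/2N)+O(1)$. Here $\gamma_K$ is the expected maximum of $K$ standard Gaussians, and $v(R)$ is the value of Whittle's relaxation when the mutual information between state and action is at most $R$. The error is bounded uniformly in $N$ and $K$, up to any exponential growth rate of $K$ below a critical one. No indexability, nondegeneracy or attractor condition is needed. We also identify the index by which the samples should be scored.
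\end{abstract}

\section{Introduction}

Restless bandits model the sharing of a scarce resource among many Markov chains, as in scheduling, maintenance and web crawling. Exactly $M=\rho N$ out of $N$ arms must be active at each time. Whittle \cite{Whittle} imposed this constraint only on average, and obtained both an upper bound on the reward and an index policy. Avrachenkov and Borkar \cite{AB} gave a Q-learning scheme that learns his index.

At the end of their experiments, the authors of \cite{AB} report on an alternative. They ran Q-learning on the joint system and replaced the intractable maximum over actions by a maximum over a Monte Carlo sample. The reward did not visibly improve. This raises a question that is separate from the difficulty of learning. If the Q-values were known perfectly, how much would $K$ sampled actions per step be worth?

In this work we answer it for uniform sampling. Let $\beta_{N,K}$ be the best average reward of a controller that chooses among the samples. Our main result, Theorem 2, is
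\begin{equation}
\beta_{N,K}=N\,v\!\left(\frac{\gamma_K^2}{2N}\right)+O(1). \label{main}
\end{equation}
The function $v$ is given by a convex program for one arm. It increases from the reward of random activation at $R=0$ to Whittle's bound, which it reaches at a rate $R^*$. The error in (\ref{main}) is in the total reward of all arms, and it is uniform as long as $\gamma_K^2/2N$ stays a fixed distance below $R^*$. This has the following consequences.
\begin{itemize}
\item If $N^{-1}\log K\to R$, Whittle's bound is attained asymptotically if and only if $R\ge R^*$.
\item If $K=\lceil e^{RN}\rceil$ with $0<R<R^*$, then $\beta_{N,K}=Nv(R)-\frac12v'(R)\log N+O(1)$.
\item For all $K\ge2$, the gain over random activation is $\sigma\gamma_K\sqrt N+O(\log K)$, with an explicit $\sigma$.
\item If $\log K=o(N)$, the right score is the advantage function of random activation. Any other index earns a fraction of the gain equal to its correlation with that function. In the first example of \cite{AB}, the exact Whittle index earns $81\%$.
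\end{itemize}

Earlier work on sampled maximization deals with general Markov decision processes. Planning and Q-learning with random action sets appear in \cite{Boutilier}, and the expected-maximum Bellman operator in \cite{EMaQ}. Fourati, Aggarwal and Alouini \cite{Fourati} prove convergence of Q-learning with a sampled maximum, and propose a sample of size logarithmic in the number of actions. These works do not evaluate the resulting reward for a system with many components. Here a logarithmic sample, used without memory, gains at most order $\sqrt{N\log N}$, while the available gain is of order $N$.

For a single decision, the first order equivalence between $e^{RN}$ samples and a relative entropy budget $RN$ is the random coding argument of rate distortion theory \cite{Cover}. It also underlies the study of random $0/1$ polytopes \cite{DFM}. The closest result we know is that of Yang et al.\ \cite{Yang} on best-of-$K$ sampling from a product distribution, which has error $o(N)$ at a fixed rate $R$. Our one step result, Theorem 1, has an absolute constant as its error for all $N$, $M$ and $K$. The term in $\frac12\log N$ is the analogue of the correction in the random energy model \cite{Derrida}. A mutual information constraint on a single controlled chain was studied in \cite{SRM}. There it is part of the model, whereas here it arises from the sampling.

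A related line of work bounds the gap to Whittle's relaxation when every action is available. The total gap is $O(\sqrt N)$ under unichain and aperiodicity conditions \cite{Hong}. Smaller gaps require further hypotheses, see \cite{GGY,Hong26}. Below the rate $R^*$ we need none, because the linearized dynamics turn out to be always stabilizable (Lemma 6).

Section II sets up the problem, and Section III describes the relaxation and the selection rule. Section IV works out examples. Section V contains the formal statements and their proofs.

We write $\alpha$ for an arm, $i,j$ for states and $u$ for an action. The span of a vector is $\spn(a)=\max a-\min a$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The letters $c,C$ denote positive constants that may change from line to line.

\section{Restless bandits with sampled actions}

The arms are statistically identical. Each has state space $S=\{1,\dots,d\}$, transition matrices $P_0$ (passive) and $P_1$ (active), and reward $r(i,u)$. Given the actions, they move independently. We fix $\rho\in(0,1)$ and consider those $N$ for which $M=\rho N$ is an integer. Put $P_t=(1-t)P_0+tP_1$. Our only assumption is the following.

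\head{(C0)} The matrix $P_\rho$ is irreducible and aperiodic.

\medskip
Denote its stationary distribution by $\mu_0$. Individual policies may be multichain or periodic.

At each time the controller receives a fresh \emph{menu} of $K$ \emph{candidates} $U^{(1)},\dots,U^{(K)}$. They are independent and uniform on the vectors in $\{0,1\}^N$ with $M$ ones. A \emph{rule} selects one of them as the action $U_n$, using the menu, the current states $X_n$ and the whole past. Define
\[
\beta_{N,K}=\sup_{\rm rules}\ \liminf_{n\to\infty}\frac1n\,\E\sum_{l=0}^{n-1}\sum_{\alpha=1}^N r(X_l^\alpha,U_l^\alpha).
\]
All our bounds hold for every initial state. Average reward Q-learning with a sampled maximum seeks a solution of
\[
Q(x,u)=\sum_\alpha r(x^\alpha,u^\alpha)-\beta+\E\Big[\max_{k\le K}Q(X_1,U^{(k)})\,\Big|\,X_0=x,\ U_0=u\Big].
\]
This is the dynamic programming equation for the state augmented by the menu, so any solution has $\beta=\beta_{N,K}$. Moreover, any learning algorithm that plays from the menu is a rule, and hence earns at most $\beta_{N,K}$.

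Let $Z,Z_1,Z_2,\dots$ be independent standard Gaussians, $Z^*=\max_{k\le K}Z_k$ and $\gamma_K=\E Z^*$. We use the following standard facts for $K\ge2$ (see \cite{BT} for the variance bound):
\begin{gather}
0<\gamma_2\le\gamma_K\le\sqrt{2\log K},\qquad \gamma_K^2/2=\log K-\tfrac12\log\log K+O(1), \label{g1}\\
\E(Z^*-\gamma_K)^2\le C/\gamma_K^2,\qquad \E(Z^*-\gamma_K)^4\le C. \label{g2}
\end{gather}

\section{An index for sampled maximization}

Let $\Y$ be the set of probability vectors $y$ on $S\times\{0,1\}$ with $\sum_iy(i,1)=\rho$. Write $y_1=y(\cdot,1)$, let $y_S$ be the marginal on $S$, and put $(yP)(j)=\sum_{i,u}y(i,u)P_u(i,j)$. Call $y$ \emph{stationary} if $yP=y_S$. For a distribution $m$ on $S$, let $m\otimes\rho\in\Y$ be its product with the Bernoulli($\rho$) law. The mutual information between state and action is
\[
I(y)=\sum_iy_S(i)\,\kl\!\left(\frac{y_1(i)}{y_S(i)}\right),\qquad
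\kl(p)=p\log\frac p\rho+(1-p)\log\frac{1-p}{1-\rho}.
\]
It is continuous and convex on $\Y$. Define
\begin{equation}
v(R)=\max\{\ip yr:\ y\in\Y,\ yP=y_S,\ I(y)\le R\}. \label{relax}
\end{equation}
This function is concave, nondecreasing and continuous. The reward per arm of random activation is $v(0)$, and Whittle's bound per arm is $v(\infty)$. Let
\[
R^*=\min\{R:v(R)=v(\infty)\}.
\]
Thus $R^*$ is the least mutual information of a solution of Whittle's relaxation.

For $R>0$, let $V\in\RR^S$ and $T\ge0$ be Lagrange multipliers for the stationarity and information constraints in (\ref{relax}). Define $A$ and $B$ by
\begin{equation}
r(i,u)+P_uV(i)-V(i)=B(i)+uA(i). \label{index}
\end{equation}
We call $A$ the \emph{index at rate} $R$. For $R<R^*$, we shall see that an optimal $y^*$ activates state $i$ with probability
\begin{equation}
p_i=\varphi\!\left(\frac{A(i)-\lambda}{T}\right),\qquad \varphi(t)=\frac{\rho e^t}{1-\rho+\rho e^t}. \label{logit}
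\end{equation}
The constant $\lambda$ plays the role of Whittle's subsidy.

For $R=0$, we take for $V$ a solution $V_0$ of the Poisson equation of random activation, and call the index $A_0$. Then
\begin{equation}
r(i,u)+P_uV_0(i)-V_0(i)=v(0)+(u-\rho)A_0(i). \label{poisson}
\end{equation}
Put $\sigma(m,a)=\sqrt{\rho(1-\rho)\mathrm{Var}_m(a)}$ and $\sigma=\sigma(\mu_0,A_0)$.

The rule that attains (\ref{main}) is as follows. Solve (\ref{relax}) at $R=\gamma_K^2/2N$ and let $\mu=y^*_S$. Let $m$ be the current empirical distribution of the states. If $m$ is near $\mu$, select the candidate that maximizes
\begin{equation}
\sum_\alpha U^{(k)}_\alpha\,a(X^\alpha),\qquad a=A+F(m-\mu), \label{rule}
\end{equation}
where $F$ is a stabilizing linear map. We call this \emph{selection by the score} $a$. If $m$ is far from $\mu$, spend a fixed number of steps steering it back.

\section{Numerical examples}

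The first two examples are those of \cite{AB}, with $\rho=1/5$. Both satisfy (C0). The numbers below are evaluations of our formulas, not simulations.

\subsection{Example with circulant dynamics}

Four states lie on a cycle and have rewards $(-1,0,0,1)$. With probability $1/2$ an arm stays where it is. Otherwise it moves up if active and down if passive. Here $\mu_0$ is uniform, $v(0)=0$, and
\[
A_0=\tfrac5{17}(-4,1,4,-1),\qquad \sigma^2=\tfrac2{17}.
\]
The Whittle index is $(-\frac12,\frac12,1,-1)$, which orders states $1$ and $4$ the other way. Its correlation with $A_0$ is $15/(2\sqrt{85})\approx0.81$.

Taking $V=(0,0,0,2)$ in (\ref{index}) shows that $\ip yr=y(3,1)-y(1,1)$ for stationary $y$. Hence $v(\infty)=1/5$. It is attained only when all activations are in state $3$, and then $y_S=(3,3,7,7)/20$. With $h$ the binary entropy in nats,
\[
R^*=h(1/5)-\tfrac7{20}h(4/7)\approx0.261.
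\]
So approaching Whittle's bound takes about $e^{0.261N}$ samples per step, out of about $e^{0.500N}$ actions.

For $K=1000$ we have $\gamma_K\approx3.24$. At $N=10^4$, the leading term $\sigma\gamma_K\sqrt N$ is about $111$, against Whittle's bound of $2000$. At $N=100$, the size used in \cite{AB}, it is about $11$ against $20$. We have not evaluated the constant in the error term, but this suggests that at $N=100$ the main obstacle is learning the joint Q-values.

\subsection{Example with restart}

There are five states. An active arm returns to state $1$ and earns nothing. A passive arm in state $i$ earns $0.9^i$. It then moves to $\min(i+1,5)$ with probability $0.9$, and to state $1$ otherwise. We find
\[
v(0)\approx0.599,\qquad A_0\approx-(0.748,\,0.538,\,0.370,\,0.250,\,0.185),\qquad\sigma\approx0.090.
\]
The correlation of $A_0$ with the Whittle index is about $0.97$, so here the Whittle index is a nearly optimal score for small menus.

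\subsection{Example beyond the critical rate}

Let $d=2$, let $\rho$ and all transition probabilities equal $1/2$, and let $r(2,1)=1$ be the only nonzero reward. Then $v(\infty)=1/2$ and $R^*=\log2$. Every rule earns at most $\E\min(\mathrm{Bin}(N,\frac12),N/2)\le N/2-c\sqrt N$. So the restriction of (\ref{main}) to rates below $R^*$ cannot be dropped.

\section{Performance analysis}

Lemmas 1--3 evaluate a single maximization and lead to Theorem 1. Lemmas 4--6 concern the relaxation and its local dynamics. Lemmas 7 and 8 show that a menu can follow these dynamics. Theorem 2 combines the two parts.

\subsection{A single step}

In this subsection $0<M<N$ are arbitrary, $\rho=M/N$, and all constants are absolute. For $a\in\RR^N$, let
\[
\Gamma(a)=\max_{k\le K}\ip{U^{(k)}}a,\qquad
H(a,z)=\max\Big\{\ip pa:\ p\in[0,1]^N,\ \sum_\alpha p_\alpha=M,\ \sum_\alpha\kl(p_\alpha)\le\frac{z^2}2\Big\}.
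\]
In Lemmas 1--3 we assume $\spn(a)=1$. Let $W=\ip Ua$ for one uniform candidate $U$. Put $\kappa(\theta)=\log\E e^{\theta W}$ and $\tau_\theta=\sqrt{\kappa''(\theta)}>0$, and let $\PP_\theta$ have density $e^{\theta W-\kappa(\theta)}$.

The first lemma is a version, for real weights, of a theorem of Michelen and Sahasrabudhe \cite[Theorem 1.4]{MS}. The reflection step is theirs, and the coefficient bound is Rogosinski's argument for typically real functions.

\head{Lemma 1} For all real $\theta$, we have $|\kappa'''(\theta)|\le4\kappa''(\theta)$ and
\[
\sup_t\big|\PP_\theta(W-\kappa'(\theta)\le t)-\PP(\tau_\theta Z\le t)\big|\le C/\tau_\theta .
\]

\head{Proof} For complex $\zeta$, the number $\E e^{\zeta W}$ is a positive multiple of the $(N-M)$th derivative at $0$ of the polynomial $t\mapsto\prod_\alpha(t+e^{\zeta a_\alpha})$. If $|\mathrm{Im}\,\zeta|<\pi$, the roots of this polynomial lie in an open half plane whose boundary contains $0$. By the Gauss--Lucas theorem, $\E e^{\zeta W}\ne0$. So $\kappa$ extends analytically to this strip.

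Fix $0<b<\pi/2$ and consider the harmonic function
\[
\mathrm{Re}\,\kappa(\theta+\mathrm it)-\mathrm{Re}\,\kappa(\theta+\mathrm i(2b-t)),\qquad \theta\in\RR,\ 0\le t\le b .
\]
It is nonnegative at $t=0$ and vanishes at $t=b$. It tends to $0$ uniformly as $\theta\to\pm\infty$, because an extreme atom of $W$ dominates. By the minimum principle it is nonnegative, so its $t$-derivative at $t=b$ is nonpositive. This says that $\mathrm{Im}\,\kappa'(\theta+\mathrm ib)\ge0$.

Write $\kappa'(\theta+\zeta)=\sum_nc_n\zeta^n$, with real $c_n$. For $n\ge1$,
\[
c_n=\frac2\pi\int_0^\pi\mathrm{Im}\,\kappa'(\theta+e^{\mathrm i\phi})\sin n\phi\,d\phi .
\]
Since $|\sin n\phi|\le n\sin\phi$, we get $|c_n|\le nc_1=n\tau_\theta^2$. The case $n=2$ is the first claim.

Under $\PP_\theta$, the characteristic function of $W-\kappa'(\theta)$ has logarithm $\sum_{n\ge1}c_n(\mathrm it)^{n+1}/(n+1)$. For $|t|\le1/5$, this differs from $-\tau_\theta^2t^2/2$ by at most $\frac54\tau_\theta^2|t|^3\le\tau_\theta^2t^2/4$. On this interval the characteristic function is therefore within $\frac54\tau_\theta^2|t|^3e^{-\tau_\theta^2t^2/4}$ of the Gaussian one. Esseen's smoothing inequality gives the second claim. \done

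\medskip
Let $z(\theta)$ have the sign of $\theta$ and satisfy
\[
z(\theta)^2/2=\theta\kappa'(\theta)-\kappa(\theta)=\int_0^\theta t\kappa''(t)\,dt .
\]
It increases between finite limits $z_-$ and $z_+$, with $e^{-z_+^2/2}=\PP(W=\max W)$. Define $\Psi(z(\theta))=\kappa'(\theta)$, and extend $\Psi$ continuously by the constants $\min W$ and $\max W$. By Lemma 1,
\begin{equation}
e^{-2|\theta|}\le\frac{z(\theta)}{\theta\tau_t}\le e^{2|\theta|}\qquad\text{for }\theta\ne0,\ t\in\{0,\theta\}. \label{ratio}
\end{equation}
For the binomial law, a coupling of the following kind is given by the inequalities of Zubkov and Serov \cite{ZS}.

\head{Lemma 2} One can couple $W$ and $Z$ so that $|W-\Psi(Z)|\le C$. Moreover, $|\Psi'(z)-\tau_0|\le C|z|$ for $z\ne z_\pm$.

\head{Proof} We show that, for an absolute constant $L$ and all $z\ge0$,
\begin{equation}
\PP(W>\Psi(z)+L)\le\PP(Z>z)\le\PP(W\ge\Psi(z)-L). \label{tails}
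\end{equation}
Applying this to $-a$ extends it to $z<0$. The quantile coupling then proves the first claim.

For $z\ge z_+$, (\ref{tails}) follows from $\PP(Z>z)\le e^{-z_+^2/2}$. So let $z=z(\theta)$ with $\theta\ge0$, and put $w=\kappa'(\theta)$ and $\tau=\tau_\theta$. Define
\begin{align*}
J(\ell)&=e^{z^2/2}\,\PP(W>w+\ell)=\E_\theta[e^{-\theta(W-w)};\,W-w>\ell],\\
G(t)&=e^{t^2/2}\,\PP(Z>t)=\E[e^{-tZ};\,Z>0].
\end{align*}
On $[0,\infty)$, $G$ is decreasing, $G(t)\asymp1/(1+t)$ and $|G'(t)|\le C/(1+t^2)$. Lemma 1 and integration by parts give
\begin{equation}
\big|J(\ell)-\E[e^{-\theta\tau Z};\,\tau Z>\ell]\big|\le Ce^{-\theta\ell}/\tau. \label{BE}
\end{equation}
There are three cases. The constant $L_0\ge1$ is fixed in the first, and $\theta_0=1/L_0$.

\emph{Case 1: $\theta\le\theta_0$ and $\tau\ge L_0$.} By (\ref{ratio}),
\[
|G(\theta\tau)-G(z)|\le\frac{C\theta^2\tau}{1+\theta^2\tau^2}\le\frac C\tau .
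\]
The Gaussian expectation in (\ref{BE}) equals $G(\theta\tau)$ at $\ell=0$. It is smaller by at least $cL_0/\tau$ at $\ell=L_0$, and larger by at least $cL_0/\tau$ at $\ell=-L_0$. At these two points the right side of (\ref{BE}) is at most $C/\tau$. None of these constants depends on $L_0$. Fixing $L_0$ large gives $J(L_0)\le G(z)\le J(-L_0)$.

\emph{Case 2: $\theta\le\theta_0$ and $\tau<L_0$.} By Lemma 1, the quantities $z$, $\tau_0$ and $|w-\E W|$ are at most $C$. Thus $c\le\PP(Z>z)\le1/2$, and Chebyshev's inequality gives (\ref{tails}).

\emph{Case 3: $\theta>\theta_0$.} From (\ref{BE}) and $J(L)\le e^{-\theta L}$ we get $J(L)\le Ce^{-\theta L}/(1+\tau)$. From (\ref{ratio}) we get $G(z)\ge ce^{-3\theta}/(1+\tau)$. This proves the left inequality for large $L$.

We prove the right inequality with $2L$ in place of $L$. If $w-L\le\kappa'(\theta_0)$, it follows by monotonicity from (\ref{tails}) at $\theta_0$. Otherwise choose $\theta'>\theta_0$ with $\kappa'(\theta')=w-L$, and put $z'=z(\theta')$ and $\tau'=\tau_{\theta'}$. Then $(z^2-z'^2)/2\ge\theta'L$. For all large $L$,
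\[
\PP_{\theta'}\big(|W-\kappa'(\theta')|\le L/2\big)\ge c/(1+\tau').
\]
This follows from Lemma 1 if $\tau'$ exceeds a large constant, and from Chebyshev's inequality if not. Changing the measure back,
\[
e^{z^2/2}\,\PP(W\ge w-2L)\ge ce^{\theta'L/2}/(1+\tau').
\]
On the other hand, $G(z)\le G(z')\le Ce^{2\theta'}/(1+\tau')$ by (\ref{ratio}). Taking $L$ large completes the proof of (\ref{tails}).

Finally, $\Psi'(z(\theta))=z(\theta)/\theta$. For $|\theta|\le1$, (\ref{ratio}) gives $|\Psi'(z)-\tau_0|\le C|\theta|\tau_0\le C|z|$. Outside $[z(-1),z(1)]$, we have $0\le\Psi'(z)\le|z|$ and $\tau_0\le e^2|z|$. \done

\medskip
The next lemma compares conditioned and independent sampling, in the spirit of H\'ajek \cite{Hajek}. It uses Darroch's theorem \cite{Darroch}: a sum of independent Bernoulli variables is unimodal, and its modes differ from its mean by less than one.

\head{Lemma 3} For $z>0$, $|\Psi(z)-H(a,z)|\le1$.

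\head{Proof} Let $\Lambda(\theta)$ be the maximum of $\theta\ip pa-\sum_\alpha\kl(p_\alpha)$ over $p\in[0,1]^N$ with sum $M$. The maximizer has the form $p_\alpha=\varphi(\theta a_\alpha+\eta)$, and $\Lambda'(\theta)=\ip pa$. Also $\kappa'(\theta)=\ip qa$, where $q=\E_\theta U$.

Increase $\eta$ to obtain a vector $p^+\ge p$ with sum $M+1$. We claim that $q\le p^+$. If $M+1=N$, we take $p^+$ to be all ones and the claim is trivial. Otherwise, the law of $U$ under $\PP_\theta$ is that of independent Bernoulli($p^+_\alpha$) variables conditioned to have sum $M$. Let $\Sigma$ be the sum of these independent variables with the $\alpha$th left out. Its mean is at least $M$, so Darroch's theorem gives
\[
\frac{q_\alpha}{1-q_\alpha}=\frac{p^+_\alpha}{1-p^+_\alpha}\cdot\frac{\PP(\Sigma=M-1)}{\PP(\Sigma=M)}\le\frac{p^+_\alpha}{1-p^+_\alpha}.
\]
This proves the claim. Thus $q-p$ has sum zero, and its positive part has sum at most one. Hence $|\kappa'-\Lambda'|\le1$. As $\kappa(0)=\Lambda(0)=0$, we get $|\kappa(\theta)-\Lambda(\theta)|\le\theta$ for $\theta>0$. The lemma now follows from
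\[
\Psi(z)=\inf_{\theta>0}\frac{\kappa(\theta)+z^2/2}\theta,\qquad H(a,z)=\inf_{\theta>0}\frac{\Lambda(\theta)+z^2/2}\theta .
\]
The first identity is checked by differentiation, and the second is Lagrange duality. \done

\head{Theorem 1} There is an absolute constant $C$ such that, for all $0<M<N$, $K\ge2$ and $a\in\RR^N$,
\[
|\E\Gamma(a)-H(a,\gamma_K)|\le C\,\spn(a),\qquad
\|\Gamma(a)-H(a,\gamma_K)\|_2\le C\,\spn(a)\Big(1+\frac{\sqrt N}{\gamma_K}\Big).
\]

\head{Proof} We may assume $\spn(a)=1$. Couple the score of the $k$th candidate with $Z_k$ as in Lemma 2, independently for each $k$. As $\Psi$ is nondecreasing, $|\Gamma(a)-\Psi(Z^*)|\le C$. With $\Delta=Z^*-\gamma_K$, Lemmas 2 and 3 give
\[
|\Gamma(a)-H(a,\gamma_K)-\tau_0\Delta|\le C(1+\gamma_K|\Delta|+\Delta^2).
\]
The right side is bounded in $L^2$ by (\ref{g2}). It remains to use $\E\Delta=0$, $\|\Delta\|_2\le C/\gamma_K$ and $\tau_0^2=\mathrm{Var}(W)\le N$. \done

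\subsection{The relaxation and its dynamics}

From now on (C0) is in force, and constants may depend on the arm and on $\rho$.

Let $R>0$ and let $y^*$ solve (\ref{relax}). The point $\mu_0\otimes\rho$ is stationary, lies in the relative interior of $\Y$, and has $I=0$. By Slater's condition, the multipliers $V$ and $T$ exist. Put
\[
\LL(y)=\ip yr+\ip{yP-y_S}V=\ip{y_S}B+\ip{y_1}A .
\]
Then $\LL(y^*)=v(R)$, $T(I(y^*)-R)=0$, and
\begin{equation}
\LL(y)\le v(R)+T(I(y)-R)\qquad\text{for all }y\in\Y. \label{dual}
\end{equation}

\head{Lemma 4} The vectors $A$ and $B$ are bounded uniformly in $R>0$. If $0<R\le R_1<R^*$, then $I(y^*)=R$ and (\ref{logit}) holds with $\min A\le\lambda\le\max A$. Moreover, with $\mu=y^*_S$ and constants depending on $R_1$,
\[
\spn(A)\ge c,\qquad\min_i\mu_i\ge c,\qquad c\le T\sqrt R\le C .
\]

\head{Proof} In (\ref{dual}), take $y=m\otimes\rho$ with $m$ a point mass. This gives $P_\rho V-V\le\spn(r)$. By optional stopping, $V(j)-V(i)$ is at most $\spn(r)$ times the mean hitting time of $j$ from $i$ under $P_\rho$. This bounds $A$ and $B$.

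Let $y^\infty$ solve (\ref{relax}) at $R^*$, so that $\LL(y^\infty)=v(\infty)$. Put $c_0=v(\infty)-v(R_1)>0$. Taking $y=y^\infty$ in (\ref{dual}) gives $T\ge c_0/R^*$, and hence $I(y^*)=R$. Taking $y=y^\infty_S\otimes\rho$ gives $v(\infty)-\spn(A)\le v(R)$, so $\spn(A)\ge c_0$.

Now $y^*$ maximizes $\LL-TI$ among the $y\in\Y$ with $y_S=\mu$. This gives (\ref{logit}) on the support of $\mu$. The constraint $\sum_i\mu_ip_i=\varphi(0)$ forces $\min A\le\lambda\le\max A$. Define $p_i$ by (\ref{logit}) for every $i$. The arguments of $\varphi$ are bounded, so $\mu$ is invariant for a stochastic matrix that is entrywise at least $cP_\rho$. By (C0), $\min_i\mu_i\ge c$. Finally, $\kl(\varphi(t))\asymp t^2$ on bounded sets, so $R\asymp T^{-2}\sum_i\mu_i(A(i)-\lambda)^2\asymp T^{-2}$. \done

\medskip
For $s\ge0$, a distribution $m$ on $S$ and $a\in\RR^S$, let
\begin{equation}
\psi(s,m,a)=\max\{\ip{y_1}a:\ y\in\Y,\ y_S=m,\ I(y)\le s^2/2\}. \label{psi}
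\end{equation}
We look for a maximizer of the form $y_1(i)=m_i\varphi(sw_i)$, where $w_i=\eta_0+\eta_1a_i$ and
\begin{equation}
s^{-1}\sum_im_i(\varphi(sw_i)-\rho)=0,\qquad s^{-2}\sum_im_i\,\kl(\varphi(sw_i))=\tfrac12. \label{eta}
\end{equation}
The left sides extend analytically to $s=0$. There the equations become $\sum_im_iw_i=0$ and $\rho(1-\rho)\sum_im_iw_i^2=1$. Call $(s,m,a)$ \emph{regular} if $m$ is positive, $a$ is not constant, and (\ref{eta}) has a solution with $\eta_1>0$.

\head{Lemma 5} Near a regular point, (\ref{psi}) has a unique maximizer $y(s,m,a)$, which is $m\otimes\rho$ plus $s$ times a smooth function. In particular, $\nabla_a\psi=y_1$ and $\nabla_a^2\psi=O(s)$. Every point $(0,m,a)$ with $m$ positive and $a$ not constant is regular, and near it
\begin{equation}
\psi(s,m,a)=\rho\ip ma+s\,\sigma(m,a)+O(s^2). \label{expand}
\end{equation}

\head{Proof} Put $\nu_i=m_i\varphi'(sw_i)>0$. The $w_i$-derivatives of the two left sides of (\ref{eta}) are $\nu_i$ and $\nu_iw_i$. So their Jacobian with respect to $(\eta_0,\eta_1)$ has determinant
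\[
\eta_1\Big(\sum_i\nu_i\sum_i\nu_ia_i^2-\big(\sum_i\nu_ia_i\big)^2\Big)>0 .
\]
The implicit function theorem gives a smooth local solution. For $s>0$, the resulting $y$ meets the constraints with equality and maximizes the strictly concave function $s\ip{y_1}w-I(y)$ of $y_1$. Hence it is the unique maximizer. For $s=0$, the only feasible point is $m\otimes\rho$, and (\ref{eta}) is solved by $w_i=(a_i-\ip ma)/\sigma(m,a)$. As $\varphi'(0)=\rho(1-\rho)$, this gives (\ref{expand}). \done

\medskip
Let $\mathcal E$ be the space of vectors in $\RR^S$ with sum zero. The next lemma is the reason why no stability hypothesis is needed.

\head{Lemma 6} Let $(\bar s,\bar m,\bar a)$ be regular. There is a linear map $F:\mathcal E\to\RR^S$ such that the derivative at $\bar m$ of
\[
m\mapsto y\big(\bar s,m,\bar a+F(m-\bar m)\big)P
\]
has spectral radius less than one on $\mathcal E$.

\head{Proof} If $\bar s=0$, the map is $m\mapsto mP_\rho$ and the claim follows from (C0). So let $\bar s>0$. Let $\bar y=y(\bar s,\bar m,\bar a)$ have activation probabilities $p_i$, and put $\ell(i,1)=\log p_i$ and $\ell(i,0)=\log(1-p_i)$. The $p_i$ are not all equal. Hence $\{y\in\Y:I(y)=\bar s^2/2\}$ is a manifold near $\bar y$, with tangent space
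\[
\mathcal T=\Big\{\dot y:\ \sum_i\dot y(i,0)=\sum_i\dot y(i,1)=\ip{\dot y}\ell=0\Big\}.
\]
The map $(m,a)\mapsto y(\bar s,m,a)$ into this manifold has a smooth local right inverse. Indeed, given $y$, take $m=y_S$ and solve $y_1(i)=m_i\varphi(\bar s(\eta_0+\eta_1a_i))$ for $a_i$, keeping $\eta_0,\eta_1$ at their values at $\bar y$. So the differential of this map is onto $\mathcal T$.

We use Hautus' criterion \cite{Hautus}. For real matrices $D_1,D_2$, some $D_1+D_2F$ has spectral radius less than one, unless $D_1$ has a complex left eigenvector that annihilates $D_2$ and has an eigenvalue $\omega$ with $|\omega|\ge1$. Take for $D_1,D_2$ the derivatives of $y(\bar s,m,a)P$ in $m$ and $a$. Such an eigenvector is represented by a nonconstant $f:S\to\mathbb C$, and it satisfies
\[
\sum_{i,u}\dot y(i,u)\big(P_uf(i)-\omega f(i)\big)=0\qquad\text{for all }\dot y\in\mathcal T .
\]
So there are complex numbers $b_0,b_1,b$ with
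\[
P_uf(i)-\omega f(i)=b_u+b\,\ell(i,u)\qquad\text{for all }i,u .
\]
For any $i,j$, the differences $\ell(i,1)-\ell(j,1)$ and $\ell(i,0)-\ell(j,0)$ have opposite signs or are both zero. Their average with suitable weights $t,1-t\in(0,1)$ therefore vanishes. For this $t$,
\[
\omega\big(f(i)-f(j)\big)=\sum_{i',j'}P_t(i,i')P_t(j,j')\big(f(i')-f(j')\big).
\]
Suppose that $(i,j)$ maximizes $|f(i)-f(j)|$. Since $|\omega|\ge1$, so does every $(i',j')$ with $P_\rho(i,i')P_\rho(j,j')>0$. Some power of $P_\rho$ is positive, so by iteration a pair $(i',i')$ is a maximizer. Then $f$ is constant, a contradiction. \done

\subsection{Following the dynamics with a menu}

Let $K\ge2$ and $s=\gamma_K/\sqrt N$. Fix the states $x^\alpha$ of the arms, with empirical distribution $m$. The \emph{type} of a candidate is the empirical distribution $Y\in\Y$ of its state-action pairs. For $a\in\RR^S$, we write $\Gamma(a)$ for $\Gamma$ evaluated at $(a(x^\alpha))_\alpha$. By convexity, the maximum defining $H$ is attained with equal $p_\alpha$ for arms in the same state, so $H=N\psi$. Theorem 1 thus reads
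\begin{equation}
|\E\Gamma(a)-N\psi(s,m,a)|\le C\,\spn(a),\qquad\|\Gamma(a)-N\psi(s,m,a)\|_2\le C\,\spn(a)(1+1/s). \label{static}
\end{equation}
If $Y$ is the type selected by the score $a$, then for all real $t$ and all $b\in\RR^S$,
\begin{equation}
Nt\ip{Y_1}b\le\Gamma(a+tb)-\Gamma(a). \label{perturb}
\end{equation}
Under any rule the arms move independently given the action, so the next empirical distribution $m^+$ satisfies
\begin{equation}
\E\|m^+-YP\|^2\le C/N. \label{noise}
\end{equation}

\head{Lemma 7} Uniformly for $(s,m,a)$ in a small neighborhood of a regular point, the type $Y$ selected by the score $a$ satisfies
\[
|\E\ip{Y_1-y_1}a|\le C/N,\qquad\E\|Y-y\|^2\le C/N,\qquad\text{where }y=y(s,m,a).
\]

\head{Proof} The first bound is (\ref{static}). For the second, let $b$ be plus or minus a coordinate vector. Put $t=t_0/\gamma_K$, with the constant $t_0>0$ so small that Lemma 5 applies between $a$ and $a+tb$. By (\ref{perturb}), (\ref{static}) and Taylor's formula,
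\[
\ip{Y_1-y_1}b\le Cst+\frac{\xi}{Nt},\qquad\|\xi\|_2\le\frac Cs .
\]
Since $st=t_0/\sqrt N$, the right side has $L^2$ norm at most $C/\sqrt N$. Using all $2d$ choices of $b$ proves the claim. \done

\medskip
For steering, the usual covering argument for types \cite{Cover} is enough.

\head{Lemma 8} Consider a sequence of systems with $N\to\infty$ and $s\to\bar s<\infty$. In each, take a target $y\in\Y$ with $I(y)\le s^2/2$, and states such that $\|m-y_S\|\to0$. Then the candidate whose type $Y$ is nearest to $y$ satisfies $\|Y-y\|\to0$ in probability.

\head{Proof} If $\bar s=0$, then $y-m\otimes\rho\to0$ by Pinsker's inequality, and the first candidate suffices.

If $\bar s>0$, fix $\epsilon\in(0,1)$ and put $y'=(1-\epsilon)y+\epsilon\,y_S\otimes\rho$. By convexity, $I(y')\le(1-\epsilon)s^2/2$. Rounding gives a possible type $y''=y'+o(1)$. A candidate has this type with probability
\[
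\binom NM^{-1}\prod_i\binom{Nm_i}{Ny''_1(i)}\ge(N+1)^{-d}e^{-NI(y'')}.
\]
By (\ref{g1}), $K\ge e^{Ns^2/2}$. As $I$ is uniformly continuous, $K$ times this probability tends to infinity. So the menu contains the type $y''$ with probability tending to one. Now let $\epsilon\to0$. \done

\medskip
We can now prove the main result. Its steering step adapts the align and steer construction of Yan \cite{Yan}.

\head{Theorem 2} Assume (C0), and put $R=\gamma_K^2/2N$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that $\beta_{N,K}\le Nv(R)+C$ for all $N$ and $K$.
\item[(ii)] For each $R_1<R^*$, there is a constant $C_1$ such that $\beta_{N,K}\ge Nv(R)-C_1$ for all $N$ and $K$ with $R\le R_1$.
\end{enumerate}

\head{Proof} For $K=1$, we have $\beta_{N,1}=Nv(0)$. So let $K\ge2$, and note that $R=s^2/2$. Under any rule, the expected reward in a step differs from $N\E\LL(Y)$ by the expected increment of $\sum_\alpha V(X^\alpha)$. These increments telescope, so we may use $N\LL(Y)$ as the reward.

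(i) Given the past and the current states, (\ref{static}), Lemma 4 and (\ref{dual}) yield
\[
N\E\LL(Y)\le N\ip mB+\E\Gamma(A)\le N\big(\ip mB+\psi(s,m,A)\big)+C\le Nv(R)+C .
\]

(ii) Suppose that $Nv(R)-\beta_{N,K}\to\infty$ along a sequence with $R\le R_1$. Then $N\to\infty$. By Lemma 4, $(s,\mu,A)$ satisfies (\ref{eta}) with $\eta_1=1/(sT)\asymp1$ and $\eta_0=-\lambda\eta_1$. By the bounds of that lemma, we may pass to a subsequence along which $(s,\mu,A)$ converges to a regular point. Take $F$ from Lemma 6 at this point. Choose a norm $\|\cdot\|_*$ on $\mathcal E$ in which the derivative in that lemma is a strict contraction.

Write $e=\|m-\mu\|_*$, $a(m)=A+F(m-\mu)$ and $y[m]=y(s,m,a(m))$. By uniqueness of the maximizer, $y[\mu]=y^*$, so $y[\mu]P=\mu$. By continuity of the derivative, there are $\delta>0$ and $q<1$ such that, for all large $N$ and all $m$ with $e\le\delta$, Lemma 7 applies at $(s,m,a(m))$ and
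\begin{equation}
\|y[m]P-\mu\|_*\le qe. \label{contract}
\end{equation}

We divide time into epochs. Let $e$ and $e^+$ be the values of $\|m-\mu\|_*$ at the start and the end of an epoch. The \emph{loss} of the epoch is the sum of $v(R)-\LL(Y)$ over its steps. We construct a rule for which, given the past at the start of an epoch,
\begin{equation}
\E(e^+)^2\le q'e^2+C/N,\qquad\E[\text{loss}]\le C(e^2+1/N), \label{epoch}
\end{equation}
with $q'<1$ and $C$ independent of $N$.

\emph{Case 1: $e\le\delta$.} The epoch is one step of (\ref{rule}). By (\ref{contract}), Lemma 7 and (\ref{noise}), $\|e^+\|_2\le qe+C/\sqrt N$. This gives the first bound.

The function $g(m)=v(R)-\LL(y[m])$ is nonnegative by (\ref{dual}). It vanishes at the interior point $\mu$, and its second derivatives are uniformly bounded. Hence $g(m)\le Ce^2$. With $y=y[m]$ and $a=a(m)$, the loss equals
\[
g(m)+\ip{y_1-Y_1}a+\ip{y_1-Y_1}{A-a}.
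\]
By Lemma 7, its mean is at most $C(e^2+1/N+e/\sqrt N)$. This gives the second bound.

\emph{Case 2: $e>\delta$.} We first make a deterministic plan. At a distribution written as $(1-\chi)\mu+\chi m'$, with $m'$ a probability vector, plan the type
\[
(1-\chi)y^*+\chi\,m'\otimes\rho .
\]
It has $I\le R$ by convexity, and it leads to $(1-\chi)\mu+\chi m'P_\rho$. Choose $n_0$ and $\epsilon\in(0,1)$ so that every entry of $P_\rho^{n_0}$ is at least $\epsilon$. Then $m'P_\rho^{n_0}\ge\epsilon\mu$. So after $n_0$ steps, the distribution can be rewritten in the same form with $(1-\epsilon)\chi$ in place of $\chi$. Starting from $\chi=1$ and $m'=m$, the plan comes within $\delta/2$ of $\mu$ after a fixed number $n_1$ of steps.

The epoch lasts $n_1$ steps, and in each we select the candidate nearest to the planned type. Apply Lemma 8 and (\ref{noise}) $n_1$ times. The final empirical distribution then differs from the planned one by $o(1)$ in probability. This is uniform in the starting states, since Lemma 8 allows arbitrary sequences of states and targets. For large $N$ we obtain $\E(e^+)^2\le\delta^2/2\le e^2/2$. The loss is at most $Cn_1\le Cn_1e^2/\delta^2$. This proves (\ref{epoch}).

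Let $e_k$ be the value of $e$ at the start of the $k$th epoch. By (\ref{epoch}), $\limsup_k\E e_k^2\le C/N$. At most $n$ epochs start before time $n$, and they have bounded length. So the expected loss in the first $n$ steps is at most $C+C\sum_{k<n}(\E e_k^2+1/N)$. Dividing by $n$ shows that this rule earns at least $Nv(R)-C$, a contradiction. \done

\subsection{Consequences}

\head{Corollary 1} If $N\to\infty$ and $N^{-1}\log K\to R\in[0,\infty]$, then $\beta_{N,K}/N\to v(R)$. The function $v$ is smooth on $(0,R^*)$. For fixed $R$ in this interval and $K=\lceil e^{RN}\rceil$,
\[
\beta_{N,K}=Nv(R)-\tfrac12v'(R)\log N+O(1).
\]

\head{Proof} The first claim follows from Theorem 2, (\ref{g1}) and the continuity of $v$. For $R\ge R^*$ we also use that $\beta_{N,K}$ is nondecreasing in $K$.

Let $0<R<R^*$. By Lemma 4, $y^*$ is positive and maximizes $\ip yr-TI(y)$ over the stationary $y\in\Y$. The Hessian of $I$ is positive definite along this set. Indeed, a null direction leaves the activation probabilities unchanged to first order. Its state marginal is then an invariant vector of an irreducible chain and has sum zero, so it vanishes.

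By the implicit function theorem, the maximizer $y(T)$ is locally smooth in $T$. With derivatives taken along the stationary set,
\[
\frac d{dT}I(y(T))=-T^{-1}\ip{\nabla I}{(\nabla^2I)^{-1}\nabla I}<0 .
\]
Here $\nabla I\neq0$ because $y^*$ does not minimize $I$. As $v(I(y(T)))=\ip{y(T)}r$, the function $v$ is smooth near $R$. Finally, (\ref{g1}) gives $\gamma_K^2/2N=R-(\log N)/2N+O(1/N)$, and we apply Theorem 2. \done

\head{Corollary 2} Uniformly in $N$ and $K\ge2$,
\[
\beta_{N,K}=Nv(0)+\sigma\gamma_K\sqrt N+O(\log K).
\]
Suppose that $\sigma>0$, and let $a\in\RR^S$ be fixed and not constant. As $s=\gamma_K/\sqrt N\to0$ with $K\ge2$, selection by the score $a$ at every step earns
\[
Nv(0)+\big(\mathrm{corr}_{\mu_0}(a,A_0)+O(\sqrt s)\big)\,\sigma\gamma_K\sqrt N .
\]

\head{Proof} By (\ref{poisson}), the reward of any rule is $Nv(0)$ plus $N$ times the time average of $\E\ip{Y_1-\rho m}{A_0}$. If $\sigma=0$, this term vanishes. So let $\sigma>0$.

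A stationary $y$ likewise has $\ip yr=v(0)+\ip{y_1-\rho y_S}{A_0}$. If also $I(y)\le s^2/2$, Pinsker's inequality gives $y_S-y_SP_\rho=O(s)$, and hence $y_S=\mu_0+O(s)$. By (\ref{expand}),
\[
v(s^2/2)\le v(0)+\sigma s+O(s^2).
\]
For small $s$, the implicit function theorem gives a solution $m=\mu_0+O(s)$ of $m=y(s,m,A_0)P$. This provides the matching lower bound. In particular $R^*>0$, and Theorem 2 proves the first claim for $s$ below a small constant. For larger $s$, every term is $O(\gamma_K^2)=O(\log K)$.

For the second claim, apply (\ref{static}) and Pinsker's inequality to plus and minus the coordinate vectors. Since $1/(Ns)\le Cs$, every rule satisfies $\E\|Y-m\otimes\rho\|^2\le Cs^2$ given the current states. By (\ref{noise}), $m^+=mP_\rho+O(s)$ in $L^2$. By (C0), $\E\|m-\mu_0\|^2\le Cs^2$ at all large times.

The states with $\|m-\mu_0\|>\sqrt s$ thus have probability $O(s)$, and they contribute $O(s^2)$ to $\E\ip{Y_1-\rho m}{A_0}$. Given any other states, (\ref{perturb}), (\ref{static}) and (\ref{expand}) yield, for small $|t|$,
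\[
t\,\E\ip{Y_1-\rho m}{A_0}\le s\big(\sigma(m,a+tA_0)-\sigma(m,a)\big)+Cs^2 .
\]
The derivative of $\sigma(\mu_0,a+tA_0)$ at $t=0$ is $\sigma\,\mathrm{corr}_{\mu_0}(a,A_0)$. Taking $t=\pm\sqrt s$ gives
\[
\E\ip{Y_1-\rho m}{A_0}=s\,\sigma\,\mathrm{corr}_{\mu_0}(a,A_0)+O(s^{3/2}),
\]
which proves the claim. \done

\section{Conclusions}

Below the critical rate, choosing among $K$ random activation sets is worth the same as an information budget of $\gamma_K^2/2$ nats per step, up to a bounded total reward. Unless random activation already attains Whittle's bound, approaching that bound takes exponentially many samples, however well the Q-values are learnt. The index based scheme of \cite{AB} avoids this cost because it constructs its action by sorting.

Our analysis is for identical arms and fresh uniform menus. It does not cover samplers that remember good actions or adapt their proposals. At rates $R\ge R^*$ we obtain only the first order limit. The rule that attains (\ref{main}) also uses the model, and it would be of interest to learn its index and multipliers by a two time scale iteration.

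\end{document}
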